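\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ared}{\mathcal A_{\rm red}}
\newcommand{\Aext}{\mathcal A_{\rm ext}}
\newcommand{\Pred}{\mathcal P_{\rm red}}
\newcommand{\Pext}{\mathcal P_{\rm ext}}
\newcommand{\Kdr}{K_{\rm dr}}
\newcommand{\ms}{\mathsf}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\as}{as}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}

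\title{Explicit block preconditioners for a stabilized control-volume
discretization of Biot's equations without a storage condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For their stabilized control-volume discretization of the Biot equations, Wei
and Zhao proved robustness of a sparse pressure block under a condition on the
parameters, and of a dense pressure block without that condition. Both
preconditioners contain a nearly incompressible displacement solve. We remove
the condition, the dense block, and that solve. The shear modulus and the
Biot--Willis coefficient are constant, while the first Lam\'e coefficient, the
storage, and the permeability may have arbitrary jumps. Besides the meshes of
Wei and Zhao, we admit shape-regular simplicial meshes with barycentric
subcells, and sufficiently fine, quasi-uniform, shape-regular meshes of
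simplices, convex quadrilaterals, and prisms. We prove that the pressure Schur
complement is uniformly equivalent to a sparse matrix with an explicit
correction of rank at most one, and that this approximation becomes exact in
the incompressible limit. Retaining one total pressure per vertex then gives an
equivalent system. Although the associated divergence pair need not be
inf--sup stable, we identify its dual norm as a sum of squared facet means.
This yields parameter-independent spectral and field-of-values bounds with
scalar blocks that are sparse up to rank one. For permeability of bounded
anisotropy, in two dimensions and on tetrahedral meshes, a randomized algorithm
solves a time step on $N$ cells to accuracy $\epsilon$ in an expected
$O(N\log^3N\log(1/\epsilon))$ exact arithmetic operations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Biot's equations \cite{Biot} describe the slow deformation of a
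fluid-saturated elastic solid. Their linear systems are hardest to solve when
the Lam\'e ratio $\lambda/\mu$ is large and the storage $c_0$, the permeability
$K$, and the time step $\Delta t$ are small. A useful preconditioner must give
uniform spectral bounds in all these limits, and its blocks must remain cheap
to invert.

Multipoint stress and flux methods reduce a fully mixed formulation to
cell-centered unknowns by small solves around the mesh vertices \cite{AKY}.
Fu and Zhao \cite{FuZhao} obtained this locality for elasticity with piecewise
constant stresses. Wei and Zhao \cite{WZ} carried the construction over to the
Biot model and added a penalty on rotation jumps. They proved stability for
clamped boundaries, on $O(h^2)$-perturbed parallelogram meshes in 2D and on
Cartesian meshes in 3D. Their scheme is the subject of this paper.

For inf--sup stable finite elements, operator preconditioning \cite{MW} is well
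developed. The total pressure was introduced in \cite{LMW,ORB}. Rank-one
modifications for clamped boundaries appear in \cite{LMW} and, for weakly
symmetric stresses with $c_0\gtrsim\alpha^2/\lambda$, in \cite{BLMW}; here
$\alpha$ is the Biot--Willis coefficient. Fixed-stress preconditioners replace
the mechanical part of the pressure Schur complement by a scaled mass matrix
\cite{CWF}. We use all three ideas. The usual proofs do not transfer to the
control-volume scheme, because its spherical stresses are attached to vertices
and can contain checkerboard modes. The $Q_1$--$P_0$ element has the same
defect, and Johnson and Pitk\"aranta \cite{JP} analyzed it on rectangular
meshes with a weakened pressure norm. For a variant of the elasticity scheme
with vertex rotations, Fu and Zhong \cite{FuZhong} split the condensed energy
into shear and volumetric parts. They obtained a two-grid bound on Cartesian
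grids that is independent of $\lambda/\mu$ for each fixed pair of grids.

Two questions are left by \cite{WZ}. First, the sparse pressure block
$\ms P_m^z$ is proved robust there only when a certain discrete ratio
$\Theta_h$ stays bounded, for example when $c_0\gtrsim\alpha^2/\Kdr$ with
$\Kdr=\lambda+2\mu/d$ \cite[Theorem~3.6 and Corollary~3.7]{WZ}. The bounds valid
for all parameters \cite[Corollary~3.11 and Theorem~3.14]{WZ} use a pressure
block that contains the inverse of the mechanics blocks; in the reported tests
it is about five to ten times slower. Second, all these bounds presuppose a
uniform solver for the $\lambda$-dependent displacement block, and the two-grid
method used for it is not analyzed. We address both questions. Our results hold
for constant $\mu$ and $\alpha$, arbitrary cellwise constant $\lambda,c_0\ge0$,
and arbitrary $K$ and $\Delta t$, on the meshes of
Assumptions~\ref{ass:mesh} and~\ref{ass:family}.

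\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item We extend the elasticity inf--sup estimate to simplicial meshes and to
fine quasi-uniform meshes whose cells need not be close to parallelograms.
A traction boundary is allowed in both cases (Lemma~\ref{lem:infsup}).

\item We give an explicit matrix $\ms P_p$, equal to $\ms P_m^z$ up to rank one,
such that the exact pressure Schur complement $\ms S_p$ satisfies
\[
 (1+C\mu/\min\Kdr)^{-1}\,\ms P_p\preceq\ms S_p\preceq\ms P_p
\]
(Theorem~\ref{thm:pressure}). As a consequence, the uncoupled preconditioner
with block $\ms P_m^z$ has at most one outlying eigenvalue, whose size we
determine (Corollary~\ref{cor:outlier}).

\item We characterize the dual norm of the vertex pressures
(Theorem~\ref{thm:facet}). This gives a uniform preconditioner for an
equivalent four-field system in which the displacement block consists of $d$
scalar Laplacians, independent of $\lambda$ (Theorem~\ref{thm:main}).

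\item For $K$ of bounded anisotropy, we deduce a nearly linear operation count
that is independent of the parameters. It holds in 2D, on tetrahedral meshes,
and, for constant $\lambda$, on Cartesian meshes of a box with one type of
boundary condition per side (Theorem~\ref{thm:cost}).
\end{enumerate}

Section~\ref{sec:disc} describes the scheme and proves its stability.
Section~\ref{sec:prec} constructs and analyzes the preconditioners, and
Section~\ref{sec:concl} summarizes the results and their limits.

\section{The control-volume discretization}\label{sec:disc}

\subsection{The mathematical model}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz
polytope. Its boundary is divided into fixed polytopal parts $\Gamma_D$, of
positive measure, and $\Gamma_N$, possibly empty. The stress $\sigma$,
displacement $u$, Darcy velocity $z$, and pressure $p$ satisfy
\[
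 \Ac(\sigma+\alpha pI)=\varepsilon(u),\quad -\Div\sigma=f,\quad
 K^{-1}z+\nabla p=0,\quad \partial_t(c_0p+\alpha\Div u)+\Div z=q,
\]
with $u=0$ on $\Gamma_D$, $\sigma n=0$ on $\Gamma_N$, and $p=0$ on
$\partial\Omega$. The numbers $\mu>0$ and $0<\alpha\le1$ are constant. The
coefficients $\lambda\ge0$ and $c_0\ge0$ are constant on each mesh cell, and
$K$ is a bounded, symmetric, uniformly positive definite matrix field. The
analysis in \cite{WZ} concerns constant $\lambda,c_0$ and $\Gamma_N=\emptyset$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, with a subscript for other sets. Put
\[
 \beta:=\Kdr^{-1}=(\lambda+2\mu/d)^{-1}\le\frac d{2\mu},\qquad
 \|w\|_\beta^2:=(\beta w,w),\qquad \tau^D:=\tau-\tfrac1d(\tr\tau)I .
\]
The compliance is $\Ac\tau=(2\mu)^{-1}\tau^D+d^{-2}\beta(\tr\tau)I$, so that
\begin{equation}\label{eq:Anorm}
 \|\tau\|_\Ac^2:=(\Ac\tau,\tau)
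 =\frac1{2\mu}\|\tau^D\|^2+\|\tfrac1d\tr\tau\|_\beta^2\le\frac1{2\mu}\|\tau\|^2 .
\end{equation}
The asymmetry is $\as\tau=\tau_{21}-\tau_{12}$ in 2D and
$\as\tau=(\tau_{32}-\tau_{23},\tau_{13}-\tau_{31},\tau_{21}-\tau_{12})$ in 3D.
Let $\Cc$ be the space of constant functions if $\Gamma_N=\emptyset$, and let
$\Cc=\{0\}$ otherwise. We denote by $\bar p$ the $\beta$-orthogonal projection
of $p$ onto $\Cc$ and set $\tilde p:=p-\bar p$.

\subsection{Discrete spaces and fully discrete formulation}

Let $\mathcal T_M$ be a face-to-face partition of $\Omega$ into macrocells that
resolves $\Gamma_D$. The cells are triangles or convex quadrilaterals if $d=2$.
If $d=3$, they are tetrahedra or prisms $B+[0,1]t$, where $B$ is a triangle or a
convex quadrilateral and $t$ is a vector transversal to $B$. Cuboids are
included among the prisms.

Each cell $M$ is cut into one subcell $E$ per vertex, using the centers of its
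edges, its faces, and $M$ itself. Every center is the average of the
corresponding vertices, except that in 2D the center of $M$ may be any interior
point. This cuts each macro-facet $F$ into one subfacet $e$ per vertex. The
interaction region $\omega_a$ is the union of the subcells at the vertex $a$.
Diameters are denoted by $h_M$, $h_F$, and $h_e$, and $h=\max_Mh_M$.

\begin{assumption}[Shape regularity]\label{ass:mesh}
There is $\varrho>0$ such that each $M$ contains a ball of radius
$\varrho h_M$, its subcells and subfacets satisfy $|E|\ge\varrho h_M^d$ and
$|e|\ge\varrho h_M^{d-1}$, and the $d$ unit facet normals at each vertex of $M$
have determinant at least $\varrho$ in modulus.
\end{assumption}

The cells at a vertex are then bounded in number and comparable in size. Since
$\Omega$ is Lipschitz, they are connected through the facets at that vertex.

\begin{assumption}[Mesh family]\label{ass:family}
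One of the following holds, where $h_0$ is the threshold in
Lemma~\ref{lem:infsup}.
\begin{enumerate}[label=(\alph*),nosep]
\item All cells are simplices, and their centers are their barycenters.
\item The mesh is quasi-uniform, that is, $h_M\ge\varrho h$ for all $M$, and
$h\le h_0$.
\item $\Gamma_N=\emptyset$, $h\le h_0$, and the mesh is as in
\cite[Section~2.4]{WZ}: its subcells are $O(h_M^2)$ perturbations of
parallelograms in 2D, and it is Cartesian in 3D.
\end{enumerate}
\end{assumption}

Let $Z_h$ consist of the subcellwise constant vector fields whose normal
component is continuous across every interior subfacet $e$. Let $\Sigma_h$
consist of the matrix fields with rows in $Z_h$ and $\tau n=0$ on $\Gamma_N$.
The normal components on the subfacets are the degrees of freedom, and
$\|\tau\|^2$ is equivalent to $\sum_eh_e\|\tau n\|_e^2$. Let $P_h$ be the space
of macrocellwise constants, and put $U_h=P_h^d$ and $R_h=P_h^{d(d-1)/2}$. For a
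displacement--rotation pair $m=(u,\gamma)\in U_h\times R_h$, define
\begin{gather*}
 b(\tau,u):=\sum_M(\tau n_M,u|_M)_{\partial M},\qquad
 \ell_m(\tau):=b(\tau,u)+(\as\tau,\gamma),\\
 \|u\|_{1,h}^2:=\sum_{F\not\subset\Gamma_N}h_F^{-1}\|\jump u\|_F^2,\qquad
 |\gamma|_{J}^2:=\sum_{F\not\subset\partial\Omega}h_F\|\jump\gamma\|_F^2,\qquad
 \|m\|_h^2:=\|u\|_{1,h}^2+\|\gamma\|^2 .
\end{gather*}
On the boundary, the jump is the trace. The same formula defines $b$ on
$Z_h\times P_h$. The stabilization is the symmetric form with
$s(\gamma,\gamma)=\delta_\gamma\mu|\gamma|_J^2$, where $\delta_\gamma>0$ is fixed.

A backward Euler step of the scheme of \cite{WZ} determines
$\sigma\in\Sigma_h$, $m=(u,\gamma)$, the scaled velocity $\hat z\in Z_h$, and
$p\in P_h$ from
\begin{equation}\label{eq:scheme}
\begin{aligned}
 (\Ac(\sigma+\alpha pI),\tau)+\ell_m(\tau)&=0 &&\forall\tau\in\Sigma_h,\\
 \ell_{(v,\eta)}(\sigma)-s(\gamma,\eta)&=-(f,v) &&\forall(v,\eta)\in U_h\times R_h,\\
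 ((\Delta t\,K)^{-1}\hat z,\xi)-b(\xi,p)&=0 &&\forall\xi\in Z_h,\\
 \alpha(\Ac(\sigma+\alpha pI),wI)+(c_0p,w)+b(\hat z,w)&=r_p(w) &&\forall w\in P_h .
\end{aligned}
\end{equation}
The functional $r_p$ collects the source and the previous time level.

Throughout, $c$, $C$, and the constants in $\lesssim$ and $\simeq$ depend only on
$\Omega$, $\Gamma_D$, $\delta_\gamma$, and the constants in
Assumptions~\ref{ass:mesh} and~\ref{ass:family}. They do not depend on $h$,
$\mu$, $\alpha$, $\lambda$, $c_0$, $K$, or $\Delta t$. Between symmetric
matrices, $\simeq$ denotes spectral equivalence.

\subsection{The condensed three-field matrix}

We identify discrete functions with their coefficient vectors and write
$\ip\cdot\cdot$ for the Euclidean pairing. Let $\ms F$ be the matrix of
$((\Delta t\,K)^{-1}\cdot,\cdot)$ on $Z_h$, and let $\ip{\ms D\xi}w=b(\xi,w)$.
The storage and Darcy terms are collected in
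\[
 \ip{\ms Hp}p:=(c_0p,p)+\ip{\ms D\ms F^{-1}\ms D^\top p}p .
\]
The matrix $\ms H$ is sparse because $\ms F$ is block diagonal over the
interaction regions. It is positive definite because $\ms D^\top p=0$ forces all
jumps and boundary values of $p$ to vanish.

Eliminating $\sigma$ and $\hat z$ from \eqref{eq:scheme} leaves a system for
$x=(m,p)$ with the symmetric matrix
\[
 \Ared=\begin{bmatrix}-\ms K_m&-\ms L\\-\ms L^\top&\ms T_p\end{bmatrix}.
\]
Elimination of a positive definite block is a minimization, and so
\begin{equation}\label{eq:Ared}
 \ip{\Ared x}x=\min_{\tau\in\Sigma_h}
 \bigl\{\|\tau+\alpha pI\|_\Ac^2+2\ell_m(\tau)\bigr\}-s(\gamma,\gamma)+\ip{\ms Hp}p .
\end{equation}
As in \cite{WZ}, $\ms D_m$ denotes the block diagonal part of $\ms K_m$ with
respect to $(u,\gamma)$, and
\[
 \ms S_p:=\ms T_p+\ms L^\top\ms K_m^{-1}\ms L,\qquad
 \ip{\ms P_m^zp}p:=\alpha^2\|p\|_\beta^2+\ip{\ms Hp}p .
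\]
The invertibility of $\ms K_m$ is established next.

\subsection{Well-posedness of the fully discrete scheme}

The 2D argument in \cite{WZ} absorbs the distance of each cell from a
parallelogram. We avoid that step by constructing the test stress on an
auxiliary mesh that is coarser by a large fixed factor. The stabilization
controls the part of the rotation that this mesh does not resolve.

\begin{lemma}[Elasticity inf--sup condition]\label{lem:infsup}
There is $h_0>0$, independent of the coefficients, such that under
Assumptions~\ref{ass:mesh} and~\ref{ass:family}
\begin{equation}\label{eq:infsup}
 \|\ell_m\|_{\Sigma_h'}+|\gamma|_J\simeq\|m\|_h
 \quad\forall m\in U_h\times R_h,\qquad\text{where}\quad
 \|\ell_m\|_{\Sigma_h'}:=\sup_{0\ne\tau\in\Sigma_h}\frac{\ell_m(\tau)}{\|\tau\|}.
\end{equation}
\end{lemma}

\begin{proof}
We have $b(\tau,u)=\sum_F(\tau n,\jump u)_F$. The Cauchy--Schwarz inequality and
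the choice $\tau n=h_F^{-1}\jump u$ on $F\not\subset\Gamma_N$ give
\begin{equation}\label{eq:b}
 \sup_{0\ne\tau\in\Sigma_h}b(\tau,u)/\|\tau\|\simeq\|u\|_{1,h}.
\end{equation}
Since $|\gamma|_J\lesssim\|\gamma\|$, the upper bound in \eqref{eq:infsup}
follows. By \eqref{eq:b}, the lower bound reduces to
$\|\gamma\|\lesssim\|\ell_m\|_{\Sigma_h'}+|\gamma|_J$. Case (c) is
\cite[Lemma~2.2]{WZ}, so we consider (a) and (b).

We first recall the stability of the lowest-order Arnold--Falk--Winther element
\cite{AFW}, with a derivation that covers $\Gamma_N\ne\emptyset$. Let
$\widehat{\mathcal T}$ be a shape-regular simplicial mesh resolving $\Gamma_D$.
Let $\widehat\Sigma$ consist of the piecewise linear matrix fields with rows in
$H(\Div)$ and $\tau n=0$ on $\Gamma_N$. We claim that for each piecewise
constant $\hat\gamma$ there is $\hat\tau\in\widehat\Sigma$ with
\begin{equation}\label{eq:AFW}
 \Div\hat\tau=0,\qquad(\as\hat\tau,\hat\gamma)=\|\hat\gamma\|^2,\qquad
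 \|\hat\tau\|\lesssim\|\hat\gamma\| .
\end{equation}
For a piecewise rigid motion $\psi$, with gradient taken elementwise, Brenner's
Korn inequality \cite{Brenner} gives
$\|\nabla\psi\|^2\lesssim J(\psi)^2:=\sum_{F\not\subset\Gamma_N}h_F^{-1}\|\jump\psi\|_F^2$,
where $F$ runs over the facets of $\widehat{\mathcal T}$. Moreover,
\[
 \hat b(\tau,\psi):=(\Div\tau,\psi)+(\tau,\nabla\psi)=\sum_F(\tau n,\jump\psi)_F .
\]
The affine normal traces are the degrees of freedom of $\widehat\Sigma$.
Choosing $\tau n=h_F^{-1}\jump\psi$ off $\Gamma_N$ yields
$\sup_\tau\hat b(\tau,\psi)/\|\tau\|\gtrsim J(\psi)$. Let $S$ be the skew field
with $\as S=\hat\gamma$. By duality, there is $\hat\tau$ with
$\|\hat\tau\|\lesssim\|\hat\gamma\|$ and $\hat b(\hat\tau,\psi)=(S,\nabla\psi)$
for all $\psi$. Piecewise translations give $\Div\hat\tau=0$. Piecewise
rotations then show that $\as\hat\tau$ has the element means $\hat\gamma$. This
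proves \eqref{eq:AFW}.

In case (a), take $\widehat{\mathcal T}=\mathcal T_M$ and $\hat\gamma=\gamma$.
On the subcell of $M$ at $a$, set $\tau=\hat\tau|_M(a)$. Then
$\tau\in\Sigma_h$ and $\|\tau\|\lesssim\|\gamma\|$. The vertex rule is exact for
affine functions, so $\tau$ and $\hat\tau$ have the same facet fluxes and cell
integrals. Hence $\ell_m(\tau)=\|\gamma\|^2$, which proves this case.

In case (b), let $r\ge1$ be a number to be fixed and assume $h\le h_0:=1/r$.
Refining a fixed triangulation gives a mesh $\widehat{\mathcal T}$ whose
elements have diameter $\simeq rh$, with constants independent of $r$. It need
not be nested with $\mathcal T_M$. Let $\hat\gamma$ be the elementwise mean of
$\gamma$. The interior of $T\in\widehat{\mathcal T}$ meets at most $Cr^d$
macrocells, and these are connected through facets that meet $T$. Thus the
oscillation of $\gamma$ on $T$ is at most the sum of the moduli of its jumps
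across those facets. Each facet meets boundedly many $T$, and therefore
\begin{equation}\label{eq:osc}
 \|\gamma-\hat\gamma\|\le C_r|\gamma|_J .
\end{equation}

Take $\hat\tau$ from \eqref{eq:AFW} and define $\tau\in\Sigma_h$ by
$\int_e\tau n=\int_e\hat\tau n$ on every subfacet. The divergence theorem gives
$b(\tau,u)=0$. On each $M$, this interpolation preserves constants and is
bounded in $L^\infty(M)$. If $M\subset T$, an inverse estimate therefore gives
$\|\tau-\hat\tau\|_{L^\infty(M)}\lesssim r^{-1}\|\hat\tau\|_{L^\infty(T)}$.
The other macrocells that meet $T$ lie within distance $h$ of $\partial T$, so
their total volume is $\lesssim r^{-1}|T|$. Since
$|T|\,\|\hat\tau\|_{L^\infty(T)}^2\lesssim\|\hat\tau\|_T^2$, summation yields
$\|\tau-\hat\tau\|\lesssim r^{-1/2}\|\hat\tau\|$. Together with \eqref{eq:osc},
this gives
\begin{align*}
 \|\hat\gamma\|^2
 &=\ell_m(\tau)+(\as\tau,\hat\gamma-\gamma)+(\as(\hat\tau-\tau),\hat\gamma)\\
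 &\le C\|\hat\gamma\|\bigl(\|\ell_m\|_{\Sigma_h'}+C_r|\gamma|_J+r^{-1/2}\|\hat\gamma\|\bigr),
\end{align*}
with $C$ independent of $r$. Fix $r$ so that $Cr^{-1/2}\le\frac12$, absorb the
last term, and apply \eqref{eq:osc} once more.
\end{proof}

\begin{corollary}[Well-posedness]
Under Assumptions~\ref{ass:mesh} and~\ref{ass:family}, $\ms K_m$ and $\ms S_p$
are positive definite, and \eqref{eq:scheme} is uniquely solvable.
\end{corollary}

\begin{proof}
By \eqref{eq:Ared},
$\ip{\ms K_mm}m=\sup_\tau\ell_m(\tau)^2/\|\tau\|_\Ac^2+s(\gamma,\gamma)$, which is
positive for $m\ne0$ by Lemma~\ref{lem:infsup}. Also
$\ms S_p\succeq\ms T_p\succeq\ms H\succ0$. Hence $\Ared$ is invertible.
\end{proof}

\section{Block preconditioners and spectral analysis}\label{sec:prec}

Assumptions~\ref{ass:mesh} and~\ref{ass:family} are in force throughout this
section. We first study the spherical stresses, on which the compliance
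degenerates as $\lambda\to\infty$. The resulting norm equivalence is applied to
the pressure Schur complement and then to the displacement block. Spectral
bounds and operation counts follow.

\subsection{Spherical stresses and facet means}

Let $W_h$ consist of the functions that are constant on each $\omega_a$ and
vanish on $\omega_a$ when $a\in\overline{\Gamma_N}$. Then
$W_hI\subset\Sigma_h$ and $\Cc\subset W_h$. Let $\Pi$ be the $\beta$-orthogonal
projection onto $W_h$. Let $\Pi_0$ be the $L^2$ projection onto $P_h$; it is
also $\beta$-orthogonal, because $\beta\in P_h$. With
$\Sigma_h^0:=\{\tau\in\Sigma_h:\Pi\tr\tau=0\}$, each $\tau\in\Sigma_h$ has the
$\Ac$-orthogonal decomposition
\begin{equation}\label{eq:split}
 \tau=\tau^0+\theta I,\qquad\tau^0\in\Sigma_h^0,\quad
 \theta=\tfrac1d\Pi\tr\tau\in W_h .
\end{equation}
A splitting into shear and volumetric parts of this kind is used in
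\cite{FuZhong} on Cartesian grids.

\begin{lemma}\label{lem:dev}
In \eqref{eq:split}, $\|\tau^0\|\lesssim\|\tau^D\|$. Consequently
$\|\tau\|\simeq\|\tau^0\|+\|\theta\|$ and
$\|\tau^0\|_\Ac^2\simeq\mu^{-1}\|\tau^0\|^2$.
\end{lemma}

\begin{proof}
Let $t_E=\frac1d\tr\tau|_E$. If $E,E'\subset\omega_a$ share a subfacet with
normal $n$, then $(t_E-t_{E'})n=(\tau^D|_{E'}-\tau^D|_E)n$. If $E$ has a subfacet
in $\Gamma_N$, then $t_En=-\tau^D|_En$. Hence the $t_E$ in $\omega_a$ differ from
one another by at most $C\max_{\omega_a}|\tau^D|$. When
$a\in\overline{\Gamma_N}$, they also differ from zero by at most this amount. The
value $\theta|_{\omega_a}$ is zero in that case and is a convex combination of
the $t_E$ otherwise. So $|\tau^0|\lesssim\max_{\omega_a}|\tau^D|$ on $\omega_a$,
and summation gives the first bound. The other two follow from the triangle
inequality and \eqref{eq:Anorm}.
\end{proof}

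Define the vertex divergence $\Div_h:U_h\to W_h$ and a seminorm on $W_h$ by
\[
 (\Div_hv,\theta):=-b(\theta I,v),\qquad
 |\theta|_*:=\sup_{0\ne v\in U_h}\frac{b(\theta I,v)}{\|v\|_{1,h}} .
\]
A function $\theta\in W_h$ is single-valued almost everywhere on each
macro-facet $F$. Write $\theta_F$ and $\theta_M$ for its means over $F$ and $M$.
If $F$ is a segment, a triangle, or a parallelogram, then $\theta_F$ is the
arithmetic mean of the vertex values. With $n_{M,F}$ the outward normal,
\begin{equation}\label{eq:g}
 b(\theta I,v)=\sum_Mg_M\cdot v|_M,\qquad
 g_M=g_M(\theta):=\sum_{F\subset\partial M}|F|\,\theta_F\,n_{M,F}.
\end{equation}
The vector $g_M$ need not control the oscillation of $\theta$ in $M$. It does
control the oscillation of the facet means, and this is where the shapes of the
cells matter.

\begin{lemma}\label{lem:local}
For $\theta\in W_h$ and every facet $F$ of $M$,
$|\theta_F-\theta_M|\lesssim h_M^{1-d}|g_M|$.
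\end{lemma}

\begin{proof}
In this proof, $x\approx y$ means $|x-y|\lesssim h_M^{1-d}|g_M|$.

Let $M$ be a simplex and fix a facet $F_0$. Since $\sum_F|F|n_{M,F}=0$, we have
$g_M=\sum_{F\ne F_0}|F|(\theta_F-\theta_{F_0})n_{M,F}$. These $d$ normals are
uniformly independent, so $\theta_F\approx\theta_{F_0}$ for all $F$. The
difference of two vertex values is $-d$ times the difference of the means over
the opposite facets. Thus all vertex values agree in the sense of $\approx$,
and so do all their convex combinations.

Let $M$ be a quadrilateral with vertices $x_1,\dots,x_4$ in counterclockwise
order and vertex values $\theta_1,\dots,\theta_4$. With $\perp$ denoting
clockwise rotation by a right angle,
\[
 g_M=\tfrac12(\theta_1-\theta_3)(x_2-x_4)^\perp
    +\tfrac12(\theta_2-\theta_4)(x_3-x_1)^\perp .
\]
The determinant of the two diagonals has modulus $2|M|\simeq h_M^2$. Hence
$\theta_1\approx\theta_3$ and $\theta_2\approx\theta_4$, and
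$\theta_F\approx\frac12(\theta_1+\theta_2)$ on all four edges. The triangle
spanned by an edge and the center of $M$ is shared equally by the subcells at
the two endpoints. The subcells at $x_1$ and $x_3$ therefore fill exactly half
of $M$, and $\theta_M\approx\frac12(\theta_1+\theta_2)$ as well.

Finally, let $M=B+[0,1]t$ be a prism, with height $l\simeq h_M$. Assign to each
vertex of $B$ the average of $\theta$ at the two ends of the lateral edge
through it, and call the resulting function on $B$ by $\phi$. The subcells of
$M$ are products of subcells of $B$ with halves of $[0,1]t$. Hence
$\theta_M=\phi_B$, and the lateral facet means of $\theta$ are the edge means of
$\phi$. The orthogonal projection of $g_M$ onto the plane of $B$ is
$l\,g_B(\phi)$. The planar cases thus give $\theta_F\approx\theta_M$ on the
lateral facets. For the top and bottom facets $F_\pm$, we have
$g_M\cdot t=l|B|(\theta_{F_+}-\theta_{F_-})$ and
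$\theta_M=\frac12(\theta_{F_+}+\theta_{F_-})$. So $\theta_{F_\pm}\approx\theta_M$.
\end{proof}

\begin{theorem}[Facet-mean equivalence]\label{thm:facet}
For every $\theta\in W_h$,
\begin{equation}\label{eq:facet}
 |\theta|_*^2\simeq\min_{k\in\Cc}\sum_Fh_F^d(\theta_F-k)^2,
 \qquad
 \min_{k\in\Cc}\|\Pi_0\theta-k\|\lesssim|\theta|_* ,
\end{equation}
where the sum runs over all macro-facets.
\end{theorem}

\begin{proof}
For $k\in\Cc$, we have
$b(\theta I,v)=b((\theta-k)I,v)=\sum_{F\not\subset\Gamma_N}|F|(\theta_F-k)\,n_F\cdot\jump v$.
The Cauchy--Schwarz inequality gives the upper bound for $|\theta|_*$.

For the converse, first take $v|_M=h_M^{2-d}g_M$ in \eqref{eq:g}. Since
$\|v\|_{1,h}^2\lesssim\sum_Mh_M^{d-2}\bigl|v|_M\bigr|^2$, we obtain
$\sum_Mh_M^{2-d}|g_M|^2\lesssim|\theta|_*^2$. Lemma~\ref{lem:local} then yields
\begin{equation}\label{eq:localsum}
 \sum_M\sum_{F\subset\partial M}h_M^d(\theta_F-\theta_M)^2\lesssim|\theta|_*^2 .
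\end{equation}

We recover the cell means from the continuous inf--sup condition, in the manner
of Verf\"urth \cite{Verfurth}. Let $w=\Pi_0\theta$, and let $k$ be its $L^2$
projection onto $\Cc$. There is $v\in H^1(\Omega)^d$ with $v=0$ on $\Gamma_D$,
$\Div v=w-k$, and $\|\nabla v\|\lesssim\|w-k\|$. For $\Gamma_N=\emptyset$ this is
\cite[Chapter~I, Corollary~2.4]{GR}. Otherwise one first removes the mean of $w$
with a fixed field that vanishes on $\Gamma_D$ and has nonzero total flux. The
trace and Poincar\'e inequalities give
$|v_M-v_F|^2\lesssim h_M^{2-d}\|\nabla v\|_M^2$ for the cell and facet means of
$v$. In particular, $\|\Pi_0v\|_{1,h}\lesssim\|\nabla v\|$. Next,
\[
 (w,\Div v)+b(\theta I,\Pi_0v)
 =\sum_M\sum_{F\subset\partial M}|F|(\theta_F-\theta_M)\,n_{M,F}\cdot(v_M-v_F).
\]
Indeed, the terms containing $\theta_Mv_F$ and $\theta_Fv_M$ give the left side.
Those containing $\theta_Mv_M$ sum to zero on each cell. Those containing
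$\theta_Fv_F$ cancel on interior facets and vanish on the boundary, where
$v_F=0$ or $\theta_F=0$. Since $(w,\Div v)=\|w-k\|^2$, this identity and
\eqref{eq:localsum} give $\|w-k\|^2\lesssim|\theta|_*\|\nabla v\|$. This proves
the second estimate in \eqref{eq:facet}. Combining it with \eqref{eq:localsum}
gives $\sum_Fh_F^d(\theta_F-k)^2\lesssim|\theta|_*^2$.
\end{proof}

\begin{remark}
The proof uses only Assumption~\ref{ass:mesh}. The facet means cannot be
replaced by vertex values. On a rectangular grid with $\Gamma_N=\emptyset$, the
function with alternating vertex values $\pm1$ has $|\theta|_*=0$. Thus the pair
$U_h\times W_h$ is not inf--sup stable, and the $\mu^{-1}$-scaled mass matrix
customary for a total pressure is not suitable here.
\end{remark}

\subsection{The pressure Schur complement}

Define the pressure block by
\begin{equation}\label{eq:Pp}
 \ip{\ms P_pp}p:=\alpha^2\|\tilde p\|_\beta^2+\ip{\ms Hp}p .
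\end{equation}
If $\Gamma_N\ne\emptyset$, then $\ms P_p=\ms P_m^z$. If $\Gamma_N=\emptyset$, then
\begin{equation}\label{eq:rankone}
 \ms P_p=\ms P_m^z-\mathbf w\mathbf w^\top,\qquad
 \mathbf w_M:=\alpha\,(\beta,1)_M\,(\beta,1)^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:pressure}
Let $\beta_{\max}=\max_\Omega\beta$. Then
\[
 (1+C\mu\beta_{\max})^{-1}\,\ms P_p\preceq\ms S_p\preceq\ms P_p .
\]
In particular, $\ms S_p\simeq\ms P_p$, because $\mu\beta_{\max}\le d/2$.
\end{theorem}

\begin{proof}
We have $\ip{\ms S_pp}p=\max_m\ip{\Ared(m,p)}{(m,p)}$. The stress
$\tau=-\alpha\bar pI$ lies in $\Sigma_h$ and satisfies $\ell_m(\tau)=0$ for every
$m$. Inserting it in \eqref{eq:Ared} proves the upper bound.

For the lower bound, maximize over $m=(u,0)$ only. Then $u$ is a Lagrange
multiplier, and
\[
 \ip{\ms S_pp}p\ge\ip{\ms Hp}p+
 \min\bigl\{\|\tau+\alpha pI\|_\Ac^2:\ \tau\in\Sigma_h,\ b(\tau,v)=0\ \ \forall v\in U_h\bigr\}.
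\]
Decompose an admissible $\tau$ as in \eqref{eq:split}. Since
$b(\theta I,\cdot)=-b(\tau^0,\cdot)$, \eqref{eq:b} and Lemma~\ref{lem:dev} give
$|\theta|_*\lesssim\|\tau^0\|\lesssim\|\tau^D\|$. By Theorem~\ref{thm:facet},
there is $k\in\Cc$ with
\[
 \|\tfrac1d\Pi_0\tr\tau-k\|\le\|\Pi_0\theta-k\|+\|\tau^0\|\le C_1\|\tau^D\| .
\]
This is a form of the trace--deviator inequality of \cite{ADG} for cell means.
Put $\zeta=\tau+\alpha pI$, so that $\zeta^D=\tau^D$ and
$\alpha p=\frac1d\Pi_0\tr\zeta-\frac1d\Pi_0\tr\tau$. Then
\[
 \alpha\|\tilde p\|_\beta\le\|\alpha p+k\|_\beta
 \le\|\tfrac1d\tr\zeta\|_\beta+C_1\beta_{\max}^{1/2}\|\zeta^D\|
 \le(1+2C_1^2\mu\beta_{\max})^{1/2}\|\zeta\|_\Ac ,
\]
by \eqref{eq:Anorm} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The vertex total-pressure formulation}

We now remove $\lambda$ from the displacement block. Let $\Lambda$ be the
function that is constant on each interaction region, with
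\[
 \Lambda|_{\omega_a}:=\frac{|\omega_a|}{(\beta,1)_{\omega_a}}-\frac\mu d .
\]
The first term is a harmonic mean of $\Kdr$ and is at least $2\mu/d$. Hence
\begin{equation}\label{eq:Lambda}
 \|\theta\|_\beta^2=\|(\Lambda+\mu/d)^{-1/2}\theta\|^2
 \le\|\Lambda^{-1/2}\theta\|^2\le2\|\theta\|_\beta^2\qquad\forall\theta\in W_h .
\end{equation}
Put $p':=p-\Pi p=\tilde p-\Pi\tilde p$, and define $\rho_m,\rho_p\in\Sigma_h^0$ by
\[
 (\Ac\rho_m,\tau)=\ell_m(\tau),\qquad
 (\Ac\rho_p,\tau)=\alpha(\Ac(p'I),\tau)\qquad\forall\tau\in\Sigma_h^0 .
\]
Both problems decouple over the interaction regions, and
$\|\rho_p\|_\Ac\le\alpha\|p'\|_\beta$. For $y=(\theta,p)\in W_h\times P_h$, define
symmetric matrices $\ms K,\ms T$ and a matrix $\ms G$ by
\begin{equation}\label{eq:ext}
\begin{aligned}
 \ip{\ms Km}m&:=\|\rho_m\|_\Ac^2+\tfrac\mu d\|\Div_hu\|^2+s(\gamma,\gamma),\\
 \ip{\ms Gy}m&:=(\Ac\rho_p,\rho_m)-(\theta,\Div_hu),\\
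 \ip{\ms Ty}y&:=\|\Lambda^{-1/2}(\theta-\alpha\Pi\tilde p)\|^2+\ip{\ms T_pp}p,
\end{aligned}
\qquad
 \Aext:=\begin{bmatrix}-\ms K&-\ms G\\-\ms G^\top&\ms T\end{bmatrix}.
\end{equation}

\begin{proposition}\label{prop:equiv}
Eliminating $\theta$ from $\Aext$ gives $\Ared$. Hence the system with matrix
$\Aext$ and zero right-hand side in the $\theta$-rows has the same solution
$(m,p)$ as the condensed system. The remaining fields of \eqref{eq:scheme} are
\begin{equation}\label{eq:recover}
 \sigma=-\rho_m-\rho_p+\bigl(\tfrac\mu d\Div_hu-\theta-\alpha\bar p\bigr)I,
 \qquad\hat z=\ms F^{-1}\ms D^\top p .
\end{equation}
\end{proposition}

\begin{proof}
For $\tau=\tau^0+\chi I$ with $\tau^0\in\Sigma_h^0$ and $\chi\in W_h$,
orthogonality splits the expression minimized in \eqref{eq:Ared} into
\[
 \bigl\{\|\tau^0+\alpha p'I\|_\Ac^2+2\ell_m(\tau^0)\bigr\}
 +\bigl\{\|\chi+\alpha\Pi p\|_\beta^2-2(\chi,\Div_hu)\bigr\}.
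\]
The minimizers are $\tau^0=-\rho_m-\rho_p$ and
$\chi=(\Lambda+\mu/d)\Div_hu-\alpha\Pi p$. Substituting them gives
\begin{equation}\label{eq:blocks}
\begin{aligned}
 \ip{\ms K_mm}m&=\ip{\ms Km}m+\|\Lambda^{1/2}\Div_hu\|^2,\\
 \ip{\ms Lp}m&=(\Ac\rho_p,\rho_m)-\alpha(\Pi p,\Div_hu),\\
 \ip{\ms T_pp}p&=\|\alpha p'I-\rho_p\|_\Ac^2+\ip{\ms Hp}p .
\end{aligned}
\end{equation}
In the quadratic form of $\Aext$, the terms involving $\theta$ are
$2(\theta,\Div_hu)+\|\Lambda^{-1/2}(\theta-\alpha\Pi\tilde p)\|^2$. Their minimum
is attained at the total pressure
\[
 \theta=\alpha\Pi\tilde p-\Lambda\Div_hu
\]
and equals $2\alpha(\Pi\tilde p,\Div_hu)-\|\Lambda^{1/2}\Div_hu\|^2$. We may
replace $\tilde p$ by $p$ here, since $(\bar p,\Div_hu)=-b(\bar pI,u)=0$.
Comparison with \eqref{eq:blocks} proves the first assertion. Finally,
$\sigma=\tau^0+\chi I$ and $\chi=\frac\mu d\Div_hu-\theta-\alpha\bar p$, which is
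\eqref{eq:recover}.
\end{proof}

The new preconditioner blocks are
\begin{equation}\label{eq:newblocks}
\begin{gathered}
 \ip{\ms P_uu}u:=\mu\|u\|_{1,h}^2,\qquad
 \ip{\ms P_\gamma\gamma}\gamma:=\mu\|\gamma\|^2,\\
 \ip{\ms P_\theta\theta}\theta:=\frac1\mu\min_{k\in\Cc}\sum_Fh_F^d(\theta_F-k)^2
 +\|\theta\|_\beta^2 .
\end{gathered}
\end{equation}
Here $\ms P_u$ consists of $d$ two-point Laplacians, $\ms P_\gamma$ is diagonal,
and $\ms P_\theta$ is sparse up to rank one. In 2D, the facet sum is a weighted
signless Laplacian on the graph of mesh edges.

\begin{theorem}[Block equivalences]\label{thm:blocks}
With $\ms S:=\ms T+\ms G^\top\ms K^{-1}\ms G$,
\[
 \ms K\simeq\diag(\ms P_u,\ms P_\gamma),\qquad
 \ms K_m\simeq\ms D_m,\qquad
 \ms S\simeq\diag(\ms P_\theta,\ms P_p).
\]
\end{theorem}

The middle equivalence extends \cite[Theorem~3.3]{WZ} to the present meshes and
coefficients.

\begin{proof}
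Since $\ell_m(\theta I)=-(\Div_hu,\theta)$, Lemma~\ref{lem:dev} gives
\[
 \|\rho_m\|_\Ac^2+\tfrac\mu d\|\Div_hu\|^2
 \simeq\mu\sup_{\tau\in\Sigma_h^0}\frac{\ell_m(\tau)^2}{\|\tau\|^2}
 +\mu\sup_{\theta\in W_h}\frac{\ell_m(\theta I)^2}{\|\theta\|^2}
 \simeq\mu\|\ell_m\|_{\Sigma_h'}^2 .
\]
Lemma~\ref{lem:infsup} now yields $\ip{\ms Km}m\simeq\mu\|m\|_h^2$, which is the
first equivalence. By \eqref{eq:blocks}, $\ms K_m$ is then equivalent to a matrix
that is block diagonal in $(u,\gamma)$. It is therefore equivalent to its own
block diagonal part.

We turn to $\ms S$. Put $\zeta=\alpha p'I-\rho_p$. Since $\rho_p$ is an
$\Ac$-orthogonal projection of $\alpha p'I$, we have
$\|\zeta\|_\Ac\le\alpha\|p'\|_\beta$. Since $\zeta^D=-\rho_p^D$,
Lemma~\ref{lem:dev} gives $\|\rho_p\|_\Ac\lesssim\|\zeta\|_\Ac$, and so
$\alpha\|p'\|_\beta\lesssim\|\zeta\|_\Ac$. It follows from \eqref{eq:Lambda},
\eqref{eq:blocks}, and orthogonality that
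\begin{equation}\label{eq:T}
 \ip{\ms Ty}y\simeq\|\theta-\alpha\Pi\tilde p\|_\beta^2+\alpha^2\|p'\|_\beta^2+\ip{\ms Hp}p
 =\|\theta-\alpha\tilde p\|_\beta^2+\ip{\ms Hp}p .
\end{equation}
The quantity $\ip{\ms K^{-1}\ms Gy}{\ms Gy}^{1/2}$ is the norm, dual to the
$\ms K$-norm, of the functional
$m\mapsto(\Ac\rho_p,\rho_m)-(\theta,\Div_hu)$. The first term has dual norm at
most $\alpha\|p'\|_\beta\lesssim\ip{\ms Ty}y^{1/2}$. The second has dual norm
$\simeq\mu^{-1/2}|\theta|_*$. The triangle inequality, used in both directions,
and \eqref{eq:T} give
\begin{equation}\label{eq:S}
 \ip{\ms Sy}y\simeq\mu^{-1}|\theta|_*^2+\|\theta-\alpha\tilde p\|_\beta^2+\ip{\ms Hp}p .
\end{equation}

It remains to separate $\theta$ from $p$. Let $k\in\Cc$ attain the second
minimum in \eqref{eq:facet}. Using $\beta\le d/(2\mu)$, we find
\[
 \alpha\|\tilde p\|_\beta\le\|\alpha\tilde p-k\|_\beta
 \le\|\Pi_0(\alpha\tilde p-\theta)\|_\beta+\|\Pi_0\theta-k\|_\beta
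 \le\|\theta-\alpha\tilde p\|_\beta+C\mu^{-1/2}|\theta|_* .
\]
Hence the right side of \eqref{eq:S} is equivalent to
$\mu^{-1}|\theta|_*^2+\|\theta\|_\beta^2+\alpha^2\|\tilde p\|_\beta^2+\ip{\ms Hp}p$.
The first equivalence in \eqref{eq:facet} completes the proof.
\end{proof}

\subsection{Spectral and field-of-values bounds}

Both $\Ared$ and $\Aext$ fit the following algebraic lemma. Its proof adapts the
arguments of \cite[Theorems~3.10 and~3.14]{WZ} to arbitrary equivalent blocks.
Let $\varphi=(1+\sqrt5)/2$.

\begin{lemma}\label{lem:alg}
Let $\mathcal M=\bigl[\begin{smallmatrix}-\ms K&-\ms G\\-\ms G^\top&\ms T\end{smallmatrix}\bigr]$
be any symmetric matrix with $\ms K\succ0$, $\ms T\succeq0$, and
$\ms S=\ms T+\ms G^\top\ms K^{-1}\ms G\succ0$. Suppose that
$c_1\widehat{\ms K}\preceq\ms K\preceq c_2\widehat{\ms K}$ and
$c_1\widehat{\ms S}\preceq\ms S\preceq c_2\widehat{\ms S}$, with
$0<c_1\le1\le c_2$. Set
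\[
 \mathcal P=\begin{bmatrix}\widehat{\ms K}&0\\0&\widehat{\ms S}\end{bmatrix},\qquad
 \mathcal P_{\rm lt}=\begin{bmatrix}-\widehat{\ms K}&0\\-\ms G^\top&\widehat{\ms S}\end{bmatrix}.
\]
Then $\spec(\mathcal P^{-1}\mathcal M)\subset[-\varphi c_2,-c_1]\cup[c_1/\varphi,c_2]$.
If also $\ms K\preceq2\widehat{\ms K}$, then for all $x$
\[
 \ip{\mathcal P\mathcal P_{\rm lt}^{-1}\mathcal Mx}x\ge(1-2^{-1/2})c_1^2\|x\|_{\mathcal P}^2,
 \qquad
 \|\mathcal P_{\rm lt}^{-1}\mathcal Mx\|_{\mathcal P}\le4c_2\|x\|_{\mathcal P}.
\]
\end{lemma}

\begin{proof}
Symmetric scaling by $\diag(\ms K,\ms S)^{-1/2}$ turns $\mathcal M$ into
$\bigl[\begin{smallmatrix}-I&-\ms X\\-\ms X^\top&I-\ms X^\top\ms X\end{smallmatrix}\bigr]$,
where $\ms X=\ms K^{-1/2}\ms G\ms S^{-1/2}$ has norm at most one. By the singular
value decomposition of $\ms X$, every eigenvalue of this matrix has the form
$\frac12(-t\pm\sqrt{t^2+4})$ with $0\le t\le1$. So it lies in
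$[-\varphi,-1]\cup[1/\varphi,1]$. Since
$c_1\mathcal P\preceq\diag(\ms K,\ms S)\preceq c_2\mathcal P$, the min--max
principle shows that passing to $\mathcal P$ multiplies each ordered eigenvalue
by a factor in $[c_1,c_2]$.

For the triangular preconditioner, put
$\ms R=\widehat{\ms K}^{-1/2}\ms K\widehat{\ms K}^{-1/2}$,
$\ms Y=\widehat{\ms K}^{-1/2}\ms G\widehat{\ms S}^{-1/2}$, and
$\ms U=\widehat{\ms S}^{-1/2}\ms T\widehat{\ms S}^{-1/2}+\ms Y^\top\ms Y$. Then
\[
 \mathcal P^{1/2}\mathcal P_{\rm lt}^{-1}\mathcal M\mathcal P^{-1/2}
 =\begin{bmatrix}\ms R&\ms Y\\\ms Y^\top(\ms R-I)&\ms U\end{bmatrix},\qquad
 c_1I\preceq\ms R\preceq2I,\quad c_1^2I\preceq\ms U\preceq2c_2I .
\]
The quadratic form at $(x_1,x_2)$ is
$\ip{\ms Rx_1}{x_1}+\ip{\ms Yx_2}{\ms Rx_1}+\ip{\ms Ux_2}{x_2}$. The middle term is
at most $2^{-1/2}(\ip{\ms Rx_1}{x_1}+\ip{\ms Ux_2}{x_2})$ in modulus, which gives
the lower bound. The diagonal and off-diagonal parts have norms at most $2c_2$
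and $\sqrt{2c_2}$, which gives the upper bound.
\end{proof}

We can now state the main result. Let
\[
 \Pred:=\diag(\ms D_m,\ms P_p),\qquad
 \Pext:=\diag(\ms P_u,\ms P_\gamma,\ms P_\theta,\ms P_p).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:mesh} and~\ref{ass:family} hold, and let $\mu$ and
$\alpha$ be constant. There are $0<c\le C$, independent of $h$, $\mu$, $\alpha$,
$K$, $\Delta t$, and the cellwise constant functions $\lambda,c_0\ge0$, such that
\[
 \spec(\Pred^{-1}\Ared)\cup\spec(\Pext^{-1}\Aext)\subset[-C,-c]\cup[c,C].
\]
The corresponding lower-triangular preconditioners satisfy the field-of-values
and norm bounds of Lemma~\ref{lem:alg} uniformly, once their mechanics blocks
are multiplied by a sufficiently large fixed constant. Both statements persist
if the blocks are replaced by uniformly equivalent ones.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:pressure} and~\ref{thm:blocks} verify the hypotheses of
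Lemma~\ref{lem:alg} for both systems. The scaling ensures
$\ms K\preceq2\widehat{\ms K}$.
\end{proof}

The next result describes the uncoupled preconditioner
$\mathcal P'=\diag(\ms D_m,\ms P_m^z)$ of \cite{WZ} for all parameters. If
$\Gamma_N\ne\emptyset$, it equals $\Pred$ and is uniformly robust.

\begin{corollary}\label{cor:outlier}
Let $\Gamma_N=\emptyset$ and
$\delta_*:=1-\mathbf w^\top(\ms P_m^z)^{-1}\mathbf w\in(0,1)$. The smallest
positive eigenvalue of $(\mathcal P')^{-1}\Ared$ lies in $[c\delta_*,\delta_*]$.
All other eigenvalues, counted with multiplicity, lie in $[-C,-c]\cup[c,C]$. If
$c_0=0$ and $\Delta t\to0$ with the other data fixed, then $\delta_*\to0$.
\end{corollary}

\begin{proof}
By \eqref{eq:rankone}, $\delta_*$ is the minimum of
$\ip{\ms P_pp}p/\ip{\ms P_m^zp}p$; let $p_*$ attain it. Thus
$\delta_*\mathcal P'\preceq\Pred\preceq\mathcal P'$, and all eigenvalues are at
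most $C$ in modulus. The matrix $\Ared$ has $n_m=\dim(U_h\times R_h)$ negative and
$n_p=\dim P_h$ positive eigenvalues. We apply the min--max principle to the
quotient $\ip{\Ared x}x/\ip{\mathcal P'x}x$.

On the subspace $\{p=0\}$ the quotient is at most $-c$, because
$\ms K_m\simeq\ms D_m$. This bounds the negative eigenvalues. On the span of the
$n_p$ eigenvectors of $\Pred^{-1}\Ared$ with positive eigenvalues, it is at least
$c\delta_*$. On the intersection of that span with $\{\mathbf w^\top p=0\}$, where
$\Pred$ and $\mathcal P'$ agree, it is at least $c$. On the $(n_m+1)$-dimensional
space $\{(m,tp_*)\}$ it is at most $\delta_*$, since
$\ip{\Ared x}x\le\ip{\ms S_pp}p\le\ip{\ms P_pp}p$. This proves the eigenvalue
bounds. Finally, taking $p=1$ gives
$\delta_*\le\ip{\ms H1}1/(\alpha^2(\beta,1))$, and $\ms H$ is proportional to
$\Delta t$ when $c_0=0$.
\end{proof}

In the clamped case, therefore, the condition number is not uniformly bounded
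without the correction \eqref{eq:rankone}, and a single eigenvalue is
responsible.

\subsection{Implementation and computational cost}

Let $N$ be the number of macrocells. A product with $\Aext$ requires only
vertex-local solves and the weighted mean, and so costs $O(N)$ operations. To
invert the blocks of $\Pext$ we reduce them to diagonally dominant matrices, as
Boman, Hendrickson, and Vavasis \cite{BHV} did for scalar elliptic problems.

We use the following result of Kyng and Sachdeva \cite[Theorem~1.1]{KS}. For a
graph Laplacian $\mathcal L$ of order $n$ with $O(n)$ nonzero entries, a
randomized algorithm computes a Cholesky factorization of a matrix $\mathcal Z$
such that $\frac12\mathcal L\preceq\mathcal Z\preceq\frac32\mathcal L$ with
probability $1-1/\mathrm{poly}(n)$. Its expected running time and the expected
size of the factor are $O(n\log^3n)$, whatever the edge weights.

This applies to each positive definite form with $O(n)$ terms of the type
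\begin{equation}\label{eq:sdd}
 \ip{\ms Xx}x=\sum_{i<j}w_{ij}(x_i\pm x_j)^2+\sum_iw_ix_i^2,\qquad w_{ij},w_i\ge0,
\end{equation}
by Gremban's reduction \cite{Gremban}. Namely, introduce a second copy $x'$ of
the variables. Replace $(x_i-x_j)^2$ by $(x_i-x_j)^2+(x_i'-x_j')^2$, replace
$(x_i+x_j)^2$ by $(x_i-x_j')^2+(x_i'-x_j)^2$, and replace $x_i^2$ by
$\frac12(x_i-x_i')^2$. The resulting Laplacian satisfies
$\mathcal L\ms J=\ms J\ms X$ for $\ms Jx=(x,-x)/\sqrt2$. Hence
$\ms X^{-1}=\ms J^\top\mathcal L^+\ms J\simeq\ms J^\top\mathcal Z^+\ms J$.

\begin{theorem}\label{thm:cost}
In the setting of Theorem~\ref{thm:main}, suppose that
$\kappa I\preceq K\preceq C_K\kappa I$ for some positive scalar function
$\kappa$, and that one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $d=2$;
\item all cells are tetrahedra;
\item $\Omega$ is a box with a Cartesian mesh, $\Gamma_N$ is a possibly empty
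union of sides, and $\lambda$ is constant.
\end{enumerate}
Let $x$ solve a system with matrix $\Aext$, and let $0<\epsilon\le\frac12$.
Given the matrices of \eqref{eq:scheme}, a randomized algorithm returns with high
probability a vector $x_\epsilon$ such that
$\|x-x_\epsilon\|_{\Pext}\le\epsilon\|x\|_{\Pext}$. Its expected number of exact
arithmetic operations is
\[
 O\bigl(N\log^3N\,\log(1/\epsilon)\bigr),
\]
with a constant that depends on the coefficients only through $C_K$. The fields
obtained from $x_\epsilon$ by \eqref{eq:recover} satisfy
\[
 \|(\sigma-\sigma_\epsilon)+\alpha(p-p_\epsilon)I\|_\Ac
 +\|(\Delta t\,K)^{-1/2}(\hat z-\hat z_\epsilon)\|\lesssim\epsilon\|x\|_{\Pext}.
\]
\end{theorem}

\begin{proof}
We construct a symmetric operator equivalent to $\Pext^{-1}$ whose setup and
application cost $O(N\log^3N)$. By Theorem~\ref{thm:main}, MINRES with this
preconditioner then needs $O(\log(1/\epsilon))$ steps, and its residual norm is
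equivalent to the $\Pext$-norm of the error. We use the elementary fact that
\begin{equation}\label{eq:aux}
 \ip{\ms Px}x=\min_{\ms Ry=x}\ip{\ms Xy}y\quad\Longrightarrow\quad
 \ms P^{-1}=\ms R\ms X^{-1}\ms R^\top
\end{equation}
for $\ms X\succ0$ and surjective $\ms R$. Replacing $\ms X^{-1}$ by an equivalent
operator in \eqref{eq:aux} preserves the equivalence constants.

The block $\ms P_\gamma$ is diagonal, and $\ms P_u$ has the form \eqref{eq:sdd}.
For $\ms P_p$, note that on a subcell $E$ with subfacets $e$,
\[
 \int_EK^{-1}\xi\cdot\xi\simeq\Bigl(\int_E\kappa^{-1}\Bigr)\sum_e(\xi\cdot n_e)^2 ,
\]
with constants that depend also on $C_K$. Hence $\ms F$ is equivalent to its
diagonal, and
\[
 \ip{\ms P_pp}p\simeq\min_{k\in\Cc}\Bigl\{\alpha^2\|p-k\|_\beta^2+(c_0p,p)
 +\sum_e\frac{|e|^2}{\ms F_{ee}}\jump p_e^2\Bigr\}.
\]
The expression in braces is a positive definite form of type \eqref{eq:sdd} in
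$(p,k)$, so \eqref{eq:aux} applies with $\ms R(p,k)=p$.

For $\ms P_\theta$, apply \eqref{eq:aux} on $W_h\times\Cc$ with
\[
 \ms R(\phi,k)=\phi+k,\qquad
 \ip{\ms X(\phi,k)}{(\phi,k)}=\mu^{-1}\sum_Fh_F^d\phi_F^2+\|\phi+k\|_\beta^2 .
\]
This form is positive definite, since it vanishes only if $\phi=-k$ and all
$\phi_F=0$. In case (i), $\phi_F=\frac12(\phi_a+\phi_{a'})$ for the edge
$F=[a,a']$, so $\ms X$ has the form \eqref{eq:sdd}. In case (ii), the four facet
means of a tetrahedron determine its vertex values. The facet sum is then
equivalent to $\|\phi\|^2$, and we again obtain the form \eqref{eq:sdd}.

In case (iii), shape regularity makes the tensor-product mesh quasi-uniform. Up
to equivalence, the weights in $\ms X$ may therefore be replaced by uniform
trapezoidal weights. Its $\phi$-block becomes
\[
 \frac{h^3}\mu\bigl(\ms M_1\otimes\ms N_2\otimes\ms N_3+\ms N_1\otimes\ms M_2\otimes\ms N_3
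 +\ms N_1\otimes\ms N_2\otimes\ms M_3\bigr)+\beta h^3\,\ms M_1\otimes\ms M_2\otimes\ms M_3 .
\]
Here $\ms M_j=\diag(\frac12,1,\dots,1,\frac12)$, $\ms N_j$ is the matrix of
$\sum_i(t_i+t_{i+1})^2$, and end nodes on $\Gamma_N$ are deleted. The substitution
$t_i\mapsto(-1)^it_i$ turns $\ms N_j$ into the second-difference matrix with
Neumann or Dirichlet ends. Fast sine and cosine transforms thus invert this
block in $O(N\log N)$ operations. The single unknown $k$ is handled by block
elimination.

It remains to bound the recovered fields. For any $x=(m,\theta,p)$,
\eqref{eq:recover} gives
\[
 \sigma+\alpha pI=-\rho_m-\rho_p+\bigl(\tfrac\mu d\Div_hu-\theta+\alpha\tilde p\bigr)I .
\]
By Theorem~\ref{thm:blocks}, the bound $\beta\le d/(2\mu)$, and
$\|\rho_p\|_\Ac\le\alpha\|\tilde p\|_\beta$, each term has $\Ac$-norm
$\lesssim\|x\|_{\Pext}$. Also $\ip{\ms F\hat z}{\hat z}\le\ip{\ms Hp}p$. Applying
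these bounds to $x-x_\epsilon$ finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{ass:mesh} and~\ref{ass:family}, and for constant $\mu$ and
$\alpha$, the control-volume scheme of Wei and Zhao can be preconditioned
uniformly without a storage condition and without mechanics solves inside the
pressure block. The sparse pressure block needs at most a rank-one correction,
after which it is asymptotically exact as $\min\lambda/\mu\to\infty$. With one
additional unknown per vertex, the nearly incompressible displacement solve is
replaced by scalar problems. Both results rest on the description of the vertex
dual norm by facet means, which accounts for the checkerboard modes without
altering the scheme.

The results are theoretical: we report no experiments, and we make no claim
about the discretization error on distorted meshes. General hexahedra, strongly
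graded meshes of distorted quadrilaterals, and jumps in $\mu$ are not covered. On
prismatic meshes other than those of Theorem~\ref{thm:cost}(iii), the spectral
bounds hold, but we have not given a nearly linear solver for $\ms P_\theta$.

\end{document}
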